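\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathsf{E}}
\def\var{\mathsf{var}}
\def\capf{\mathsf{cap}}
\def\Exp{\mathsf{Exp}}
\def\seed{\mathtt{seed}}
\def\X{\mathcal{X}}

\begin{document}
\title{A Short Variance Analysis of\\ Frequency Cap Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
In an unaggregated stream, the weight of a key is spread over many
elements. A frequency cap statistic adds up the total weights of the
keys in a segment, each truncated at a cap $T$. Cohen's
$\ell$-capped sample estimates these statistics while storing only
$k$ keys. Her main theorem states that for $\ell=\Theta(T)$ its error
guarantee is within a small constant of the guarantee for weighted
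sampling of aggregated data. The original analysis compares the
sampling threshold with an Erlang variable and works through a series
of case distinctions.

We give a short, self-contained proof that never examines the
distribution of the threshold. An exact identity reduces the variance
of a fixed-size sample to a product of two fixed-threshold quantities,
and the threshold cancels when we bound this product. We recover both
the 2-pass and the 1-pass theorems, remove a factor $e/(e-1)$ from the
1-pass variance bound, and show that the resulting constants are best
possible.
\end{abstract}}

\maketitle

\section{Introduction}

Logs of packets, queries, or ad impressions are sequences of
{\em elements} $(x,w)$, with a {\em key} $x$ and a weight $w>0$. A key
may recur, and its {\em frequency} $w_x$ is the combined weight of its
elements. Write $\X$ for the set of keys that occur. For a function
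$f$ and a {\em segment} $H\subseteq\X$, we wish to know
$$Q(f,H)=\sum_{x\in H} f(w_x)\ .$$
The choice $f(w)=\capf_T(w)=\min\{w,T\}$ gives the {\em frequency cap}
statistics. They count, for example, the impressions available to a
campaign that may reach each user at most $T$ times.

If a table of all frequencies were available, we could sample $k$ keys
from it with weights $f(w_x)$. For a segment with share
$q=Q(f,H)/Q(f,\X)$, the resulting estimate has coefficient of
variation (CV, standard deviation over mean) at most
$(q(k-1))^{-1/2}$. The table, however, needs a counter for every key.

Cohen \cite{Cohen15} showed that nearly the same guarantee is possible
with $O(k)$ counters. Her continuous SH$_\ell$ scheme extends Sample
and Hold \cite{GM98,EV02,CCD12} with a parameter $\ell>0$. Put
$\rho=T/\ell$. Her main result, Theorems 5.1 and 5.4 of
\cite{Cohen15},\footnote{Numbering refers to the arXiv version. The
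first expression in its Theorem~5.4 is printed without the division by
$q(k-1)$ and the square root. We read it as a value of $C$, in
agreement with the case $\ell=T$ stated after that theorem.}
bounds the CV for $Q(\capf_T,H)$ by
\begin{equation}\label{cv:eq}
\Big(\frac{C}{q(k-1)}\Big)^{1/2},
\end{equation}
where with two passes over the data
\begin{equation}\label{old2:eq}
C=\frac{e}{e-1}\max\{\rho,1/\rho\}\ ,
\end{equation}
and with one pass
\begin{align}
C&=\frac{e}{e-1}\max\{1,1/\rho\}
   \Big(\rho+\frac{1-e^{-\rho}}{\rho}\Big)\label{old1:eq}\\
 &\le\frac{e}{e-1}\big(1+\max\{\rho,1/\rho\}\big)\ .\nonumber
\end{align}

\subsection*{Contributions and Road Map}

We give a simpler proof of both bounds, for the same algorithms and
estimators and for all $k\ge2$ and $\ell,T>0$.

Section~\ref{prelim:sec} defines the sample. Section~\ref{pair:sec}
contains the main step. Since every sampled key has exactly $k-1$
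companions, its variance is $1/(k-1)$ times a sum over pairs of keys.
Each term is the variance for one key at a threshold $t$, which is
$O(1/t)$, times the inclusion probability of the other, which is
$O(t)$. We therefore need no information about $t$.

Section~\ref{cap:sec} bounds the fixed-threshold variances, each in
one calculation without cases. Our 2-pass constant is at most
\eqref{old2:eq}, and our 1-pass constant is \eqref{old1:eq} without
the factor $e/(e-1)$. Appendix~\ref{count:sec} verifies the
distribution of the streaming algorithm's output, so that no result of
\cite{Cohen15} is assumed. Appendix~\ref{tight:sec}, which the upper
bounds do not use, shows that the constants are optimal.
Section~\ref{related:sec} compares our proof with earlier ones, in
particular with the analysis of priority sampling by Daliri et al.\
\cite{DFMSZ24}, whose counting idea we build on.

\section{Preliminaries}\label{prelim:sec}

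The stream is fixed in advance, and all hash values and random draws
are independent. We write $\Exp[w]$ for the exponential distribution
with rate $w$.

In SH$_\ell$, each key $x$ has a hash value $b_x\sim U[0,1/\ell]$,
which defines the non-decreasing map
$$\sigma_x(v)=\begin{cases} b_x & v\le 1/\ell\\ v & v>1/\ell\ .
\end{cases}$$
An element $(x,w)$ receives the score $\sigma_x(v)$ for a fresh
$v\sim\Exp[w]$, and $\seed(x)$ is the least score among the elements
of $x$. Thus $\seed(x)$ is distributed as $\sigma_x(v)$ with
$v\sim\Exp[w_x]$. The {\em threshold} $\tau$ is the $(k+1)$st smallest
seed, and the {\em sample} $S$ consists of the $k$ keys whose seeds
are below $\tau$. If $|\X|\le k$, then $\tau=\infty$, all frequencies
are retained, and the estimates are exact. We therefore assume
$|\X|>k\ge2$.

For $t>0$ let $\lambda_t=\max\{t,1/\ell\}$, abbreviated to $\lambda$
when $t$ is clear. For $v\ne1/\ell$,
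\begin{equation}\label{below:eq}
\sigma_x(v)<t\iff b_x<t\ \text{ and }\ v<\lambda\ .
\end{equation}
Since $\Pr[b_x<t]=t/\lambda$, a key of frequency $w$ has a seed below
$t$ with probability
\begin{equation}\label{phi:eq}
\Phi_t(w)=\frac{t}{\lambda}\,(1-e^{-\lambda w})\le t\min\{w,\ell\}\ .
\end{equation}

\section{Variance framework}\label{pair:sec}

This section applies to any scheme in which keys have independent
randomizations, each of which determines a continuously distributed
positive seed.

Call a family of nonnegative random variables $Y_x(t)$, $t>0$,
{\em local to $x$} if it is a measurable function of $t$ and the
randomization of $x$, and vanishes unless $\seed(x)<t$. Suppose each
key $x$ has a local estimator $Z_x(t)$ whose mean is the same number
$a_x$ for every fixed $t$. Define
$$V_x(t)=\var[Z_x(t)]\ ,\qquad p_x(t)=\Pr[\seed(x)<t]\ .$$
For $x\ne y$, let $\tau_{xy}$ be the $(k-1)$st smallest seed in
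$\X\setminus\{x,y\}$.

\begin{lemma}\label{pair:lemma}
The estimates $Z_x(\tau)$ have means $a_x$, are uncorrelated, and
satisfy
\begin{equation}\label{identity:eq}
\var[Z_x(\tau)]=\frac1{k-1}\sum_{y\ne x}
\E\big[V_x(\tau_{xy})\,p_y(\tau_{xy})\big]\ .
\end{equation}
\end{lemma}
\begin{proof}
Key $x$ is sampled exactly when its seed is below the $k$th smallest
seed $\tau_x$ of the other keys, and then $\tau=\tau_x$. So
$Z_x(\tau)=Z_x(\tau_x)$. This has mean $a_x$, because $\tau_x$ is
independent of the randomization of $x$.

Likewise, $x$ and $y$ are both sampled exactly when both seeds are
below $\tau_{xy}$, and then $\tau=\tau_{xy}$. For local families
$Y_x,Y_y$ we may therefore replace $\tau$ by $\tau_{xy}$ in the
product $Y_x(\tau)Y_y(\tau)$. Conditioning on the other keys gives
\begin{equation}\label{product:eq}
\E[Y_x(\tau)Y_y(\tau)]=\E[m_x(\tau_{xy})\,m_y(\tau_{xy})]\ ,
\end{equation}
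where $m_x(t)=\E[Y_x(t)]$ and $m_y(t)=\E[Y_y(t)]$. With $Y=Z$ the
right side is $a_xa_y$, so the covariance is zero.

Now let $Y_y(t)$ be the indicator of $\seed(y)<t$, and sum
\eqref{product:eq} over $y\ne x$. Whenever $Y_x(\tau)\neq0$, exactly
$k-1$ other keys are sampled, so
$$(k-1)\,\E[Y_x(\tau)]=\sum_{y\ne x}
\E[m_x(\tau_{xy})\,p_y(\tau_{xy})]\ .$$
Apply this to $Y_x=Z_x^2$ and to $Y_x=a_xZ_x$, and subtract.
\end{proof}

In particular, suppose that
\begin{equation}\label{criterion:eq}
V_x(t)\,p_y(t)\le C\,a_xa_y\quad\text{for all $t>0$ and $x\neq y$.}
\end{equation}
Then
$$\var\Big[\sum_{x\in H}Z_x(\tau)\Big]\le
\frac{C}{k-1}\sum_{x\in H}a_x\sum_{y\in\X}a_y\ ,$$
which for $a_x=f(w_x)$ is the CV bound \eqref{cv:eq}.

\section{Cap statistics with SH$_\ell$}\label{cap:sec}

We now verify \eqref{criterion:eq} for $a_x=\capf_T(w_x)$. By
\eqref{phi:eq},
$$p_y(t)\le t\min\{w_y,\ell\}\le t\,\max\{1,1/\rho\}\,a_y\ .$$
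So \eqref{cv:eq} holds with $C=B\max\{1,1/\rho\}$ as soon as
\begin{equation}\label{goal:eq}
t\,V_x(t)\le B\,a_x\quad\text{for all $x$ and $t$.}
\end{equation}
This concerns a single key at a fixed threshold. We abbreviate
$w=w_x$, $a=a_x$, and $u=a/\ell\le\rho$. All we use about $\lambda$ is
$$\lambda\ge1/\ell\quad\text{and}\quad\lambda-t\le1/\ell\ .$$
The bounds are expressed through
$$h(u)=\frac{1-e^{-u}}{u}=\int_0^1e^{-us}\,ds\ .$$
The integral shows that $-1<h'<0$, so both $1/h(u)$ and $u+h(u)$ are
increasing.

\subsection{2-pass estimator}

A second pass supplies the frequencies of the sampled keys. The
estimate is the inverse probability \cite{HT52} sum
$\sum_{x\in H\cap S}a_x/\Phi_\tau(w_x)$.

\begin{theorem}\label{two:thm}
The 2-pass estimate of $Q(\capf_T,H)$ is unbiased, and its CV is at
most \eqref{cv:eq} with $C$ equal to
$$C_2=\frac{\max\{1,\rho\}}{1-e^{-\rho}}
\le\frac{e}{e-1}\max\{\rho,1/\rho\}\ .$$
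\end{theorem}
\begin{proof}
Let $Z_x(t)$ be $a/\Phi_t(w)$ if $\seed(x)<t$ and $0$ otherwise. Its
mean is $a$ and its variance is $a^2(1/\Phi_t(w)-1)$. Since
$$\frac{e^{\lambda w}-1}{\lambda}=\int_0^we^{\lambda s}ds
\ge\int_0^ae^{s/\ell}ds=\ell(e^u-1)\ ,$$
we have
\begin{align}
t\,V_x(t)&=a^2\Big(\lambda-t+\frac{\lambda}{e^{\lambda w}-1}\Big)
\label{var2:eq}\\
&\le a\Big(u+\frac{u}{e^u-1}\Big)=\frac{a}{h(u)}\le\frac{a}{h(\rho)}\ .
\nonumber
\end{align}
This is \eqref{goal:eq} with $B=1/h(\rho)$, which gives $C_2$. The
bound on $C_2$ follows from $1-e^{-\rho}\ge(1-1/e)\min\{1,\rho\}$,
which holds because $1-e^{-\rho}$ is concave and increasing.
\end{proof}

\subsection{1-pass algorithm}

In a single pass, a key is counted only from the time it enters the
cache. Algorithm~\ref{stream:alg} is Algorithm~5 of \cite{Cohen15}
with its two eviction branches merged: when $\tau\le1/\ell$, the rule
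below gives $r_z=b_z$ and changes no surviving counter. While
$\tau=\infty$, we read $\Delta=0$ and $\lambda U_z=\infty$.

\begin{algorithm}[h]
\caption{1-pass SH$_\ell$ with sample size $k$ \cite{Cohen15}}
\label{stream:alg}
\DontPrintSemicolon
$S\gets\emptyset$; $\tau\gets\infty$\;
\ForEach{element $(x,w)$}{
  $\lambda\gets\lambda_\tau$; draw $\Delta\sim\Exp[\lambda]$\;
  \uIf{$x\in S$}{$c_x\gets c_x+w$\;}
  \ElseIf{$\Delta<w$ and $b_x<\tau$}{
    add $x$ to $S$ with $c_x\gets w-\Delta$\;}
  \If{$|S|=k+1$}{
    \ForEach{$z\in S$}{
      draw $U_z\sim U[0,1]$ and $\xi_z\sim\Exp[1]$\;
      $r_z\gets\sigma_z(\min\{\lambda U_z,\ \xi_z/c_z\})$\;}
    $\tau\gets\max_{z\in S}r_z$; evict the maximizing key\;
    \ForEach{$z\in S$ with $\lambda U_z>\lambda_\tau$}{
      $c_z\gets c_z-\xi_z/\lambda_\tau$\;}
  }
}
\Return{$\tau$ and $(x,c_x)$ for $x\in S$}
\end{algorithm}

To apply Lemma~\ref{pair:lemma}, we describe the output by independent
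per-key randomizations. Give key $x$ a Poisson process of unit
intensity on the strip $(0,w_x)\times(0,\infty)$, and give a point of
height $v$ the score $\sigma_x(v)$. The elements of $x$ cut $(0,w_x)$
into consecutive intervals. The lowest point over an interval of
length $w$ has height $\Exp[w]$, so this {\em point model} reproduces
the scores and seeds of Section~\ref{prelim:sec}.

Let $c_x(t)$ be the horizontal distance from the leftmost point with
score below $t$ to the right end of the strip, or $0$ if there is no
such point. Then $c_x(t)>0$ exactly when $\seed(x)<t$. Points below
height $\lambda$ occur at horizontal rate $\lambda$, so by
\eqref{below:eq} the density of $c_x(t)$ at $c\in(0,w_x)$ is
\begin{equation}\label{density:eq}
\frac t\lambda\cdot\lambda e^{-\lambda(w_x-c)}
=t\,e^{-\lambda(w_x-c)}\ .
\end{equation}

The algorithm simulates this model: $\lambda U_z$ stands for the
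height of the point at which counting began, and $\xi_z/c_z$ for the
least height to its right. Appendix~\ref{count:sec} proves the precise
statement.

\begin{lemma}\label{count:lemma}
The threshold and counters returned by Algorithm~\ref{stream:alg},
with $c_x=0$ for $x\notin S$, have the joint distribution of
$\big(\tau,(c_x(\tau))_{x\in\X}\big)$ in the point model.
\end{lemma}

\subsection{1-pass estimator}

Let $f$ be non-decreasing and absolutely continuous on bounded
intervals, with $f(0)=0$, and set $f'=0$ where it is
undefined.\footnote{Unbiasedness extends to non-monotone absolutely
continuous $f$ by taking differences. Continuity and differentiability
almost everywhere, the hypothesis in \cite{Cohen15}, is not quite
enough, as the Cantor function shows.}
Cohen's estimate of $Q(f,H)$ is $\sum_{x\in H\cap S}\beta_\tau(c_x)$,
where
$$\beta_t(c)=\frac{\lambda f(c)+f'(c)}{t}\ \ge0\ .$$
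Accordingly, let $Z_x(t)$ be $\beta_t(c_x(t))$ if $c_x(t)>0$ and $0$
otherwise. One integration yields both of its moments.

\begin{lemma}\label{moments:lemma}
We have $\E[Z_x(t)]=f(w)$ and
\begin{equation}\label{var1:eq}
t\,V_x(t)=(\lambda-t)f(w)^2+\int_0^we^{-\lambda(w-c)}f'(c)^2\,dc\ .
\end{equation}
\end{lemma}
\begin{proof}
Write $L[g]=\int_0^we^{-\lambda(w-c)}g(c)\,dc$. If $g$ is absolutely
continuous and $g(0)=0$, then
$$L[\lambda g+g']=\Big[e^{-\lambda(w-c)}g(c)\Big]_{c=0}^{w}=g(w)\ .$$
By \eqref{density:eq}, $\E[Z_x(t)]=L[\lambda f+f']=f(w)$. Taking
$g=f^2$,
\begin{align*}
t\,\E[Z_x(t)^2]&=L[(\lambda f+f')^2]\\
&=\lambda L[\lambda f^2+(f^2)']+L[(f')^2]\\
&=\lambda f(w)^2+L[(f')^2]\ .
\end{align*}
Subtracting $tf(w)^2$ gives \eqref{var1:eq}.
\end{proof}

By Lemmas~\ref{pair:lemma} and~\ref{count:lemma}, the 1-pass estimate
is thus unbiased for every such $f$. For cap functions we obtain the
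main theorem.

\begin{theorem}\label{one:thm}
The 1-pass estimate of $Q(\capf_T,H)$ is unbiased, and its CV is at
most \eqref{cv:eq} with $C$ equal to
\begin{align*}
C_1&=\max\{1,1/\rho\}\Big(\rho+\frac{1-e^{-\rho}}{\rho}\Big)\\
&\le1+\max\{\rho,1/\rho\}\ .
\end{align*}
\end{theorem}
\begin{proof}
For $f=\capf_T$, the derivative is $1$ on $(0,a)$ and $0$ on $(a,w)$.
So \eqref{var1:eq} gives
\begin{align*}
t\,V_x(t)&\le\frac{a^2}{\ell}+\int_0^ae^{-(a-c)/\ell}\,dc\\
&=a\,(u+h(u))\le a\,(\rho+h(\rho))\ .
\end{align*}
This is \eqref{goal:eq} with $B=\rho+h(\rho)$, which gives $C_1$. The
bound on $C_1$ follows from $h\le1$.
\end{proof}

When $\ell=T$ we get $C_1=2-1/e$. The 1-pass CV is then at most
$1.28\,(q(k-1))^{-1/2}$, where \eqref{old1:eq} gives the coefficient
$1.61$. A second pass only lowers the coefficient to $1.26$. Neither
constant can be reduced (the proof is in Appendix~\ref{tight:sec}):

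\begin{theorem}\label{tight:thm}
Fix $k\ge2$ and $\ell,T>0$. The supremum of $q(k-1)\,\mathrm{CV}^2$
over streams and nonempty segments is $C_1$ for the 1-pass estimator
and $C_2$ for the 2-pass estimator.
\end{theorem}

\section{Related Work}\label{related:sec}

The sampling scheme and both estimators are due to Cohen
\cite{Cohen15}. Her proof first dominates the threshold of successive
weighted sampling by an Erlang distribution. It then reparametrizes
the SH$_\ell$ seeds, compares them with exponential seeds case by case
(Lemma~D.1), transfers the comparison to the threshold (Lemma~D.2),
and bounds the conditional variances in three cases for two passes and
four cases for one. Cohen and Geri \cite{CG19} also use Erlang
domination, in their extension to concave sublinear functions. Here
Lemma~\ref{pair:lemma} and the inequality in \eqref{phi:eq} replace
the whole comparison, and \eqref{var2:eq} and \eqref{var1:eq} replace
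the seven cases.

This also avoids a difficulty in Lemma~D.2 of the arXiv version, which
passes a per-seed factor to the $k$th smallest seed unchanged. Take
$\ell=T=1$ and a large number $n$ of heavy keys. The reparametrized
seeds have density close to $\gamma=e/(e-1)$ at zero. As $t\to0$, the
$k$th smallest is below $t$ with probability about $(\gamma nt)^k/k!$,
whereas that lemma allows only about $\gamma(nt)^k/k!$. Our proof
shows that the theorems hold nonetheless.

The closest argument to ours is the short proof by Daliri, Freire,
Musco, Santos, and Zhang \cite{DFMSZ24} of Szegedy's variance bound
\cite{Szegedy06} for priority sampling of aggregated data. They reduce
the variance to $\E[1/\tau_x]$, and bound this expectation by applying
unbiasedness to an auxiliary sample of size $k-1$. The idea of using
the known sample size in place of the threshold's distribution is
theirs, and their route could also be combined with our
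fixed-threshold bounds. Identity \eqref{identity:eq} is an exact form
of the idea. It holds for arbitrary seed distributions and for
estimators based on partial counts, needs no auxiliary sample, and
comes from the same equation as the zero covariances.

Conditioning on all keys but one or two is the standard way to prove
unbiasedness and zero covariance \cite{DLT07,CK08}. Ting \cite{Ting17}
develops it in general as threshold substitution. The point model
makes explicit the view, taken in \cite{CCD12,Cohen15}, that a key is
sampled continuously along its weight, and the density
\eqref{density:eq} is the one in Theorem~5.2 of \cite{Cohen15}.

\subsection*{Conclusion}

The guarantees of SH$_\ell$ follow from an inequality about two keys
at a fixed threshold, and this inequality gives the exact worst-case
constants. Criterion \eqref{criterion:eq} does not depend on the form
of the scoring function, so it can be used to test other scoring
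functions against other statistics.

\appendices

\section{Joint distribution of the counts}\label{count:sec}

We use one standard property of a unit Poisson process on a strip
\cite{Kingman93}. Given the horizontal position of the leftmost point
below a fixed height $\lambda$, the height of that point is uniform on
$(0,\lambda)$, and the points to its right form an independent unit
Poisson process.

\begin{proof}[Proof of Lemma~\ref{count:lemma}]
Fix the hash values, which are almost surely distinct. The {\em state}
of the point model after a prefix of the stream consists of the
threshold and the counts at that threshold, computed from the points
over that prefix. While at most $k$ keys have appeared, the threshold
is $\infty$ and the counts are the weights so far. By induction, it
suffices to show that given the state before an element $(x,w)$, the
next state is distributed as the algorithm prescribes. Let $t$ be the
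old threshold and $\lambda=\lambda_t$.

\smallskip\noindent{\bf Insertion.}
First update the count of $x$ at the old threshold. A positive count
grows by $w$. Otherwise, the points over the new interval are
independent of the past, so the distance to the first one below height
$\lambda$ is $\Delta\sim\Exp[\lambda]$, where $\Delta\ge w$ means that
there is none. By \eqref{below:eq}, the count becomes $w-\Delta$ if
$\Delta<w$ and $b_x<t$, and otherwise stays $0$. This agrees with the
algorithm. If at most $k$ counts are now positive, the threshold is
still $t$ and we are done. Otherwise a set $K$ of $k+1$ keys has
positive counts $c_z$, and the new threshold is the largest seed in
$K$.

\smallskip\noindent{\bf What the counts reveal.}
To condition on the old sample being a given set, first expose the old
points of all keys outside that set. Their least seed is $t$, which is
now fixed. The remaining conditions only prescribe counts at $t$,
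separately for each key. For $z\in K$, the count gives the horizontal
position of the leftmost point below height $\lambda$, and points to
its left have scores at least $t$. So the keys of $K$ are
conditionally independent, this point has height $\lambda U_z$ with
$U_z\sim U[0,1]$, and to its right is a fresh process of width $c_z$.
(If $t=\infty$, the entire strip is fresh and we read
$\lambda U_z=\infty$.)

Hence for each fixed $s<t$, the count $c_z(s)$ is distributed as
$$\tilde c_z(s)=\mathbf 1[b_z<s]\cdot
\begin{cases}
c_z & \lambda U_z\le\lambda_s\\
\max\{0,c_z-\xi_z/\lambda_s\} & \text{otherwise,}
\end{cases}$$
with an independent $\xi_z\sim\Exp[1]$. By \eqref{below:eq}, almost
surely $\tilde c_z(s)>0$ exactly when $r_z<s$.

\smallskip\noindent{\bf Eviction.}
The model evicts the key with the largest seed $s$ and leaves the
others with counts $c_z(s)$. The algorithm evicts the key with the
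largest $r_z=s$ and leaves the others with counts $\tilde c_z(s)$.
Ties have probability zero. By independence, the probability that the
model evicts $y$, with the new threshold in a set $I$ and the other
counts in sets $A_z\subseteq(0,\infty)$, is
$$\int_I\ \prod_{z\in K\setminus\{y\}}\Pr[c_z(s)\in A_z]\ d\mu_y(s)\ .$$
Here $\mu_y$ is the distribution of the seed of $y$, which is
determined by $\mu_y((0,s))=\Pr[c_y(s)>0]$ for $s<t$. The same formula
with $\tilde c$ in place of $c$ holds for the algorithm. It involves
only the distributions of counts at one threshold at a time, and these
agree.
\end{proof}

\section{Optimality of the constants}\label{tight:sec}

\begin{proof}[Proof of Theorem~\ref{tight:thm}]
Let $B=\rho+h(\rho)$ for one pass and $B=1/h(\rho)$ for two. Take
$H=\{x\}$ with $w_x=T$, and $n$ further keys of frequency $w$. If $y$
is one of these, \eqref{identity:eq} gives
$$q(k-1)\,\mathrm{CV}^2=
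\frac{n\,\E[V_x(\tau_{xy})\,p_y(\tau_{xy})]}{T\,(T+n\,\capf_T(w))}\ .$$
For $t\le1/\ell$, equations \eqref{phi:eq}, \eqref{var2:eq}, and
\eqref{var1:eq} give
$$V_x(t)\,p_y(t)=(BT-tT^2)\,\ell\,(1-e^{-w/\ell})\ ,$$
and by \eqref{criterion:eq} the product is bounded over all $t$. As
$n\to\infty$, $\tau_{xy}\to0$ in probability, so
$$q(k-1)\,\mathrm{CV}^2\to
B\,\frac{\ell\,(1-e^{-w/\ell})}{\capf_T(w)}\ .$$
This limit tends to $B$ as $w\to0$ and to $B/\rho$ as $w\to\infty$.
The supremum is therefore at least $B\max\{1,1/\rho\}$, which matches
Theorems~\ref{two:thm} and~\ref{one:thm}.
\end{proof}

\end{document}
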